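# The Coin Problem with Hidden Signs, and Pseudorandom Generators for Read-$k$ Branching Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the coin problem, $n$ independent coins share a bias $\beta$ of unknown sign. Braverman, Garg and Zamir located the bias at which the width of a read-once branching program for this problem jumps from logarithmic to polynomial. We remove two restrictions of that setting. Every coin gets its own hidden sign, and the signs are only required to be $t$-wise independent. The program may read every coin $k$ times, in any order.

We prove that for constant $k$ and constant $\beta<1/2$, an oblivious read-$k$ program needs $\Omega(t/\log^{k-1}n)-O(\log n)$ bits of memory to tell such coins from fair ones. For the standard $t$-wise independent family and $t=o(n/\log n)$, one pass and $O(t\log n)$ bits suffice.

As a consequence, for constant $k$ we obtain an explicit pseudorandom generator with seed length $O(\log^{k+2}n)$ for oblivious read-$k$ programs of polynomial width and unknown reading order. The previous seed lengths at this width were $\tilde O(n^{1-1/2^{k-1}})$ for a known order and $(1-\Omega(1))n$ for an unknown order. For syntactic read-$k$ programs of polynomial size, which choose the next variable adaptively, we obtain seed length $O(n^{\delta})$ for all constants $k$ and $\delta>0$.

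Both results follow from a peeling lemma, which removes one read of every variable at the price of squaring the program.

## 1 Introduction

**The coin problem with hidden signs.** Let $Z\in\{-1,1\}^n$ be a random string in which any $t$ coordinates are uniform. Given $Z$, toss $n$ independent coins, where coin $i$ equals $Z_i$ with probability $\frac12+\beta$. A program that sees the coins, but not $Z$, has to distinguish them from fair coins.

When all the $Z_i$ are equal, so that $t=1$, this is the coin problem of [BV10] in its biased-versus-fair form. For larger $t$ the distribution is known as *bounded independence plus noise* [HLV18]. The problem stays statistically easy: $Z$ can be described by $O(t\log n)$ bits, and then $O(t\log n/\beta^2)$ coins reveal the bias. We ask how much memory is needed to use this information.

The coin problem was introduced as a step towards pseudorandom generators, and the version with hidden signs leads to them directly. If a constant bias cannot be detected, then the few random bits in $Z$ can stand in for a constant fraction of the coins.

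**Prior results.** For a single sign, read-once branching programs (ROBPs) are well understood. Braverman, Garg and Zamir [BGZ21] showed that width $O(\log n)$ suffices when $\beta\ge n^{-1/3+\epsilon}$, and that width $n^{\Omega(\epsilon)}$ is necessary when $\beta\le n^{-1/3-\epsilon}$. For hidden signs, Forbes and Kelley [FK18] showed that $t=O(\log n)$ defeats ROBPs of polynomial width. This gave a generator with seed length $O(\log^3n)$ for ROBPs in any order.

Both arguments rely on the fact that the two sides of a layer read disjoint sets of coins. This fails once a coin may be read twice, and the known generators become exponentially worse. The generator of [INW94] handles several passes in the same order. For general oblivious read-$k$ programs, Gurjar and Volk [GV17], building on [AFS+16], obtained seed length $\tilde O(n^{1-1/2^{k-1}})$ when the order is known. This is about $\sqrt n$ already for $k=2$. For an unknown order, [BPW12] obtained $(1-\Omega(1))n$. The generator of [IMZ12] fools all programs of size $s$ with seed length $s^{1/2+o(1)}$, which gives no saving when $s\ge n^2$.

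The table lists seed lengths for constant $k$, polynomial size and polynomially small error.

| Model | Previous seed length | This paper |
|---|---|---|
| Read-once, known order | $O(\log^2 n)$ [Nis92] | |
| Read-once, unknown or adaptive order | $O(\log^3 n)$ [FK18, CLTW23] | |
| Oblivious read-$k$, known order | $\tilde O(n^{1-1/2^{k-1}})$ [GV17] | $O(\log^{k+2}n)$ **[New]** |
| Oblivious read-$k$, unknown order | $(1-\Omega(1))n$ [BPW12] | $O(\log^{k+2}n)$ **[New]** |
| Read-$k$ formulas, full binary basis | $n^{1/2+o(1)}$ [IMZ12] | $O(\log^{k+2}n)$ **[New]** |
| Syntactic read-$k$, size $s$ | $s^{1/2+o(1)}$ [IMZ12] | $O(n^\delta)$ for any constant $\delta>0$ **[New]** |

**New lower bound.** At constant bias, a constant number of oblivious reads saves at most a polylogarithmic factor in memory over storing the raw coins. The bound also covers the polynomially small biases studied in [BGZ21]. There, signs with *constant* independence already defeat oblivious read-$k$ programs of any fixed polynomial width (Corollary 5.4).

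**New generators.** The generator is that of [FK18], run with more independence. Our contribution is its analysis. For oblivious programs the seed length depends only logarithmically on the width. At polynomial width it remains $n^{o(1)}$ as long as $k=o(\log n)$.

**Main theorems.**

**Theorem 1.1** (Proposition 4.1 and Corollary 5.4)**.** *Fix $k\ge1$ and $0<\beta<\frac12$, and let $C\log^kn\le t\le n/(C\log n)$ for a large enough constant $C=C(k,\beta)$. For any $t$-wise independent signs, an oblivious read-$k$ program with advantage at least $1/3$ uses $\Omega(t/\log^{k-1}n)$ bits of memory. For the standard $t$-wise independent signs, an ROBP with $O(t\log n)$ bits of memory has advantage $0.98$.*

**Theorem 1.2** (Theorem 6.2)**.** *For $1\le k\le\log n$, there is an explicit generator that $\varepsilon$-fools all oblivious read-$k$ programs of width $w$, in every reading order, with seed length*
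$$O\!\left(\left(\frac{20\log n}{k}\right)^{k}\cdot\log\frac{nw}{\varepsilon}\cdot\log\frac n\varepsilon\right).$$

**Theorem 1.3** (Theorem 6.3)**.** *For all constants $k\ge1$ and $\delta>0$, there is an explicit generator that $\varepsilon$-fools all deterministic syntactic read-$k$ programs of size $s$, with seed length $O(n^\delta\log^2(s/\varepsilon))$.*

Theorem 1.2 applies to read-$k$ formulas of any depth, even with majority and modular gates of unbounded fan-in (Corollary 6.5).

Three questions remain open. Our memory bounds are not tight when $\beta$ is polynomially small. We do not reach polylogarithmic seed length for adaptive programs. We also do not decide whether the single-sign threshold $n^{-1/3}$ persists for read-$k$ programs in arbitrary order.

**Other Related Work.** Information-theoretic lower bounds for the single-sign problem appear in [BGW20], and for several passes in the same order in [BGL+24]. Building generators from repeated random restrictions goes back to [AW85, GMR+12]. Our bias vectors are fractional generators in the sense of [CHHL19]. We take the grouping of Fourier coefficients from [FK18], and the decomposition of syntactic programs from [BRS93]. Simplifying a test by Cauchy–Schwarz is familiar from multiparty communication [BNS92] and from generators for polynomials [Vio09].

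## 2 Proof Overview

We write the coins as $X$ and their hidden means as $Y=2\beta Z$. For a set $S$, let $Y^S=\prod_{i\in S}Y_i$.

### 2.1 Overview of the Bound for Oblivious Programs

**The read-once argument.** Following [FK18], expand the program $f$ in the Fourier basis. Monomials of degree below $d$ have the correct expectation because the signs are $d$-wise independent. Group the remaining monomials by the position of their $d$th variable. This position splits the input into a past $a$ and a future $c$, and the group contributes
$$\sum_v\mathbb E\big[h_v(c)\,\Psi_v\big],\qquad\text{where}\quad\Psi_v=\sum_{S}Y^S\varphi_{S,v}.$$
Here $v$ is the state at that position and $h_v$ is the rest of the program. The $\varphi_{S,v}$ are Fourier coefficients of degree $d$ of the event that $v$ is reached. Now discard the bounded factor $h_v$. By bounded independence and Parseval's identity, $\mathbb E\Psi_v^2\le(2\beta)^{2d}$.

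**Ordering by last read.** Suppose that variables are read $k$ times. We order them by the time of their *last* read. The rest of the program then never touches the past, so $h_v$ can still be discarded.

The difficulty is that the program has already seen parts of the future. The coefficients become functions $\varphi_{S,v}(c)$. If they could learn the hidden signs from $c$, they could align themselves with $Y^S$ and make $\Psi_v$ very large.

**Squaring removes a read.** The second moment of $\Psi_v$ involves the products $\varphi_{S,v}(c)\varphi_{S',v}(c)$. Each is a signed average of tests of the following form: fix two pasts $a,a'$, and ask whether both $(a,c)$ and $(a',c)$ lead to $v$.

The past variables are now constants, so their reads no longer count. Every future variable has been read at most $k-1$ times, since its last read is still to come. The two runs follow the same order and can be simulated together in width $w^2$. By induction on $k$, these tests cannot tell our coins from fair ones. Hence the second moment is nearly what it would be if the future were independent of the signs.

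There are up to $n^{2d}$ pairs $S,S'$, so the induction needs error about $n^{-2d}$. This costs a factor $O(\log n)$ in independence for each read.

### 2.2 Overview of the Bound for Adaptive Programs

In an adaptive program, the two runs may read $c$ in different orders. They must be simulated one after the other, which doubles the number of reads. We therefore measure progress differently.

After guessing about $r$ edges of the computation path, the program becomes a product of pieces. Each piece uses a small fixed set of variables, and each variable belongs to at most $k$ pieces. Squaring doubles the reads inside a piece but does not enlarge its set of variables. We can thus peel off one *membership in a piece* at a time.

After $k$ steps only a $1/r$ fraction of the variables remains, and each is still read a constant number of times. For $r=n^{\Omega(1)}$, a constant number of such rounds finishes the proof.

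### 2.3 Outline of the paper

Section 3 defines the programs and the coins. Section 4 gives the upper bound. Section 5 proves the peeling lemma and the two lower bounds. Section 6 derives the generators. The appendices prove two standard structural facts.

## 3 Preliminaries

Throughout, $n\ge2$, logarithms are to base $2$, and $0<\varepsilon\le\frac12$. The uniform string in $\{-1,1\}^n$ is denoted by $U$. For $S\subseteq[n]$, let $\chi_S(x)=\prod_{i\in S}x_i$. If $a$ is an assignment to some of the variables, $f(a,\cdot)$ is the corresponding restriction of $f$. We view it as a function on $\{-1,1\}^n$ that ignores the assigned variables.

**Definition 3.1.** *An* oblivious program *of width $w$ consists of a sequence of indices $i_1,\dots,i_\ell\in[n]$, layers $L_0,\dots,L_\ell$ of at most $w$ states each, and transition maps $L_{j-1}\times\{-1,1\}\to L_j$. It starts at a fixed state of $L_0$ and reads $x_{i_j}$ in step $j$. Every state of $L_\ell$ is labeled by an output in $\{0,1\}$. The program is* read-$k$ *if no index occurs more than $k$ times. Its memory is $\log w$ bits.*

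The reads may be interleaved arbitrarily and need not form $k$ passes.

**Definition 3.2.** *A (deterministic)* branching program *is a directed acyclic graph with one source, an accepting sink and a rejecting sink. Every non-sink node is labeled by a variable and has one outgoing edge for each of its values. The* size *$s\ge 2$ is the number of nodes. The program is* syntactic read-$k$ *if every variable labels at most $k$ nodes on each directed path.*

Both classes are closed under restrictions. The product of two syntactic programs is computed by running one after the other, so their sizes and their numbers of reads add.

The *advantage* of $f$ on a random input $X$ is $|\mathbb Ef(X)-\mathbb Ef(U)|$. A generator *$\varepsilon$-fools* $f$ if the advantage of $f$ on its output is at most $\varepsilon$. It is *explicit* if it runs in time polynomial in $n$ and the seed length.

We use the standard construction of $t$-wise independence. Evaluate a random polynomial of degree below $t$ at $n$ distinct points of the field with $2^{\lceil\log n\rceil+1}$ elements. This takes $t(\lceil\log n\rceil+1)$ random bits. One bit of each value gives the *standard $t$-wise independent signs*.

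### 3.1 Introducing Bias Vectors

The following definition covers both biased coins and random restrictions.

**Definition 3.3.** *For $t\ge1$, a* $(t,\sigma)$-bias vector *is a finitely supported random vector $Y\in[-1,1]^n$ with two properties. Every set of at most $t$ coordinates is mutually independent. For all $i$, we have $\mathbb EY_i=0$ and $\mathbb EY_i^2\le\sigma$.*

*The* coins *of $Y$ are $X\in\{-1,1\}^n$, where given $Y$ the $X_i$ are independent with means $Y_i$. For $f:\{-1,1\}^n\to\mathbb R$, let*
$$\mathrm{err}_\sigma(f,t)=\sup_Y\,\big|\mathbb Ef(X)-\mathbb Ef(U)\big|,$$
*where the supremum is over all $(t,\sigma)$-bias vectors.*

The coin problem with hidden signs is the case $Y=2\beta Z$, with $\sigma=4\beta^2$.

The quantity $\mathrm{err}_\sigma(f,t)$ is a seminorm in $f$. It is nonincreasing in $t$ and nondecreasing in $\sigma$. It is zero if $f$ depends on at most $t$ variables, because $\mathbb E\chi_S(X)=\mathbb EY^S=0$ for $0<|S|\le t$.

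**Claim 3.4.** *Let $Q\subseteq[n]$, and let $Y$ be a $(t+|Q|,\sigma)$-bias vector with coins $X$, where $t\ge1$. Suppose that $F$ ignores the variables in $Q$ and that $|\xi|\le1$. Then*
$$\big|\mathbb E[\xi(Y_Q)F(X)]-\mathbb E[\xi(Y_Q)]\cdot\mathbb EF(U)\big|\le\mathrm{err}_\sigma(F,t).$$

*Proof.* Condition on a value of $Y_Q$. This does not change the joint law of any set of at most $t$ coordinates outside $Q$. So those coordinates, padded with zeros on $Q$, form a $(t,\sigma)$-bias vector. The conditional expectation of $F(X)$ is therefore within $\mathrm{err}_\sigma(F,t)$ of $\mathbb EF(U)$. Multiply by $\xi(Y_Q)$ and average. □

## 4 Coin Problem Upper Bound

The upper bound stores enough coins to try every candidate for $Z$.

**Proposition 4.1.** *Suppose that $Z$ is supported on at most $2^m$ strings, and that $L=\lceil2(m+5)/\beta^2\rceil\le n$. Then an ROBP with $L$ bits of memory has advantage at least $0.98$ on the coins with hidden signs $Z$ and bias $\beta$. For the standard $t$-wise independent signs, $L=O(t\log n/\beta^2)$.*

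*Proof.* Store $x_1,\dots,x_L$, and accept if $\sum_{i\le L}x_iz_i\ge\beta L$ for some $z$ in the support of $Z$. For the biased coins, the sum with $z=Z$ has mean $2\beta L$. By Hoeffding's inequality the program rejects with probability at most $e^{-\beta^2L/2}\le e^{-5}$. For fair coins it accepts with probability at most $2^me^{-\beta^2L/2}\le e^{-5}$. □

## 5 Coin Problem Lower Bound

In this section, fix $\sigma\in[1/n,1)$ and write
$$\lambda=\log\frac1\sigma,\qquad\kappa=\frac{10\log n}{\lambda}\ge10.$$

### 5.1 The Peeling Lemma

**Definition 5.1.** *A* width-$w$ peeling *of $f:\{-1,1\}^n\to\{0,1\}$ consists of a linearly ordered set $W\subseteq[n]$ and the following data. For $i\in W$, let $A_i$ be the set of elements of $W$ up to and including $i$. For each $i\in W$ there is a decomposition*
$$f=\sum_{v=1}^wp_{i,v}\cdot h_{i,v}$$
*into $\{0,1\}$-valued functions, such that $\sum_vp_{i,v}\le1$ and every $h_{i,v}$ ignores the variables in $A_i$.*

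*The* residuals *of the peeling are:*

1. *the restrictions $f(a,\cdot)$, for $a\in\{-1,1\}^W$;*
2. *the products $p_{i,v}(a,\cdot)\,p_{i,v}(a',\cdot)$, for $i\in W$, $v\in[w]$ and $a,a'\in\{-1,1\}^{A_i}$.*

**Lemma 5.2** (Peeling)**.** *Let $f$ have a width-$w$ peeling, let $t\ge1$, and let $\Lambda\ge\log(4nw/\varepsilon)$. Put*
$$d=\lceil2\Lambda/\lambda\rceil,\qquad\eta=2^{-2\Lambda}n^{-2d}.$$
*If every residual $F$ satisfies $\mathrm{err}_\sigma(F,t)\le\eta$, then $\mathrm{err}_\sigma(f,t+2d)\le\varepsilon$. Moreover,*
$$2d\le6\Lambda/\lambda\qquad\text{and}\qquad\log(4nw^2/\eta)\le\kappa\Lambda.\tag{1}$$

*Proof.* Since $\Lambda\ge\log n\ge\lambda$, we have $d\le3\Lambda/\lambda$. It follows that
$$\log(4nw^2/\eta)\le2\Lambda+2\Lambda+2d\log n\le4\Lambda+6\Lambda\frac{\log n}\lambda\le\kappa\Lambda.$$
This proves (1). Now let $Y$ be a $(t+2d,\sigma)$-bias vector with coins $X$.

**Grouping the monomials.** For $S\subseteq W$ with $|S|<d$, define
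$$f_S=\mathbb E_{a\in\{-1,1\}^W}\big[\chi_S(a)f(a,\cdot)\big].$$
For $i\in W$, let $\mathcal S_i$ be the family of sets $S\subseteq A_i$ with $|S|=d$ and $i\in S$. For $S\in\mathcal S_i$, define
$$\varphi_{S,v}=\mathbb E_{a\in\{-1,1\}^{A_i}}\big[\chi_S(a)p_{i,v}(a,\cdot)\big].$$
We claim that
$$f=\sum_{S\subseteq W,\ |S|<d}\chi_Sf_S\;+\;\sum_{i\in W}\sum_{v=1}^wh_{i,v}\sum_{S\in\mathcal S_i}\chi_S\,\varphi_{S,v}.\tag{2}$$
Indeed, $\chi_Sf_S$ is the sum of the Fourier terms $\hat f(T)\chi_T$ with $T\cap W=S$. For $S\in\mathcal S_i$, the terms with $T\cap A_i=S$ sum to $\chi_S\cdot\mathbb E_{a\in\{-1,1\}^{A_i}}[\chi_S(a)f(a,\cdot)]$. This equals $\chi_S\sum_vh_{i,v}\varphi_{S,v}$, because $h_{i,v}$ ignores $A_i$. Finally, a set $T$ with $|T\cap W|\ge d$ satisfies $T\cap A_i\in\mathcal S_i$ for exactly one $i$, namely the $d$th element of $T\cap W$.

We will use the following consequence of the conditional independence of the coins. If $F$ ignores $S$, then
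$$\mathbb E[\chi_S(X)F(X)]=\mathbb E[Y^SF(X)].\tag{3}$$

**The terms of low degree.** The function $f_S$ ignores $W$ and is a signed average of residuals, so $\mathrm{err}_\sigma(f_S,t)\le\eta$. By (3) and Claim 3.4, $\mathbb E[\chi_S(X)f_S(X)]$ is within $\eta$ of $\mathbb E[Y^S]\cdot\mathbb Ef_S(U)$. This product is $\mathbb Ef(U)$ for $S=\emptyset$, and zero otherwise. There are at most $n^d$ sets of size below $d$. So the expectation of the first sum in (2) is within $n^d\eta\le\varepsilon/4$ of $\mathbb Ef(U)$.

**The terms of high degree.** Fix $i\in W$, and let
$$\Psi_v=\sum_{S\in\mathcal S_i}Y^S\varphi_{S,v}(X).$$
Both $h_{i,v}$ and $\varphi_{S,v}$ ignore $A_i$. By (3), the $i$th term of the second sum in (2) has expectation $\sum_v\mathbb E[h_{i,v}(X)\Psi_v]$. Its absolute value is at most
$$\sum_v\mathbb E|\Psi_v|\le\Big(w\sum_v\mathbb E\Psi_v^2\Big)^{1/2}.\tag{4}$$

For $S,S'\in\mathcal S_i$, the function
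$$\varphi_{S,v}\,\varphi_{S',v}=\mathbb E_{a,a'}\big[\chi_S(a)\chi_{S'}(a')\;p_{i,v}(a,\cdot)\,p_{i,v}(a',\cdot)\big]$$
is a signed average of residuals, and it ignores $S\cup S'$. Since $|S\cup S'|\le2d$, Claim 3.4 gives
$$\mathbb E\big[Y^SY^{S'}\varphi_{S,v}(X)\varphi_{S',v}(X)\big]\le\mathbb E[Y^SY^{S'}]\cdot\mathbb E\big[\varphi_{S,v}(U)\varphi_{S',v}(U)\big]+\eta.$$
The expectation $\mathbb E[Y^SY^{S'}]$ is zero for $S\ne S'$, and at most $\sigma^d$ for $S=S'$. Sum over the at most $n^{2d}$ pairs, and apply Parseval's identity in the variables $A_i$:
$$\mathbb E\Psi_v^2\le\sigma^d\sum_{S\in\mathcal S_i}\mathbb E\big[\varphi_{S,v}(U)^2\big]+n^{2d}\eta\le\sigma^d\,\mathbb Ep_{i,v}(U)+2^{-2\Lambda}.$$
We have $\sigma^d\le2^{-2\Lambda}$ and $\sum_vp_{i,v}\le1$. So (4) is at most $\sqrt{w(1+w)}\,2^{-\Lambda}\le2w2^{-\Lambda}\le\varepsilon/(2n)$.

Summing over $i\in W$ bounds the contribution of high degree by $\varepsilon/2$. The total error is less than $\varepsilon$. □

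### 5.2 Lower Bound for Oblivious Programs

**Theorem 5.3.** *Let $f$ be computed by an oblivious read-$k$ program of width $w$, where $k\ge1$. Then $\mathrm{err}_\sigma(f,t)\le\varepsilon$ whenever*
$$t\ge\frac8\lambda\left(\frac{10\log n}{\lambda}\right)^{k-1}\log\frac{4nw}\varepsilon.$$

*Proof.* Define
$$t_k(\Lambda)=1+\frac{6\Lambda}\lambda\sum_{j=0}^{k-1}\kappa^j.$$
We show by induction on $k\ge0$ that $\mathrm{err}_\sigma(f,t_k(\Lambda))\le\varepsilon$ for every $\Lambda\ge\log(4nw/\varepsilon)$. This implies the theorem, since $\kappa\ge10$ and $\Lambda\ge\lambda$ give $t_k(\Lambda)\le8\kappa^{k-1}\Lambda/\lambda$ for $k\ge1$.

A read-$0$ program computes a constant, so its error is zero. Let $k\ge1$. Let $W$ be the set of variables that the program reads. For $i\in W$, let $\tau_i$ be the step in which $x_i$ is read for the last time, and order $W$ by increasing $\tau_i$.

Let $p_{i,v}$ indicate that the program is in state $v$ after step $\tau_i$. Let $h_{i,v}$ be the output of the program when started from that state. No variable of $A_i$ is read after step $\tau_i$, so this is a width-$w$ peeling.

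The residuals of the first kind are constants. Consider a residual $p_{i,v}(a,\cdot)\,p_{i,v}(a',\cdot)$. Each factor is computed by the first $\tau_i$ steps of the program, with the steps that read $A_i$ hard-wired. Every variable of $W\setminus A_i$ has its last read after step $\tau_i$, so it occurs at most $k-1$ times in the remaining sequence. That sequence is the same for $a$ and $a'$. Running both copies together computes the residual by an oblivious read-$(k-1)$ program of width $w^2$.

Take $d$ and $\eta$ from Lemma 5.2. By (1) and the induction hypothesis, every residual $F$ has $\mathrm{err}_\sigma(F,t_{k-1}(\kappa\Lambda))\le\eta$. The lemma completes the induction, because
$$t_{k-1}(\kappa\Lambda)+2d\le t_{k-1}(\kappa\Lambda)+6\Lambda/\lambda=t_k(\Lambda).\qquad\square$$

**Corollary 5.4.** *Consider the coin problem with any $t$-wise independent hidden signs, and an oblivious read-$k$ program of width $w$.*

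1. *If $k$ and $\beta\in(0,\frac12)$ are constants and the advantage is at least $1/3$, then $\log w\ge\Omega(t/\log^{k-1}n)-O(\log n)$.*
2. *Let $n\ge4$, $0<\gamma\le\frac12$, $\beta\le\frac12n^{-\gamma}$ and $w\le n^c$. If $t\ge(c+3)(5/\gamma)^k$, then the advantage is at most $1/n$.*

*Proof.* For the first part, apply Theorem 5.3 with $\sigma=\max(4\beta^2,1/2)$ and $\varepsilon=1/4$. For the second, take $\sigma=n^{-2\gamma}$ and $\varepsilon=1/n$. Then $\lambda=2\gamma\log n$, $\kappa=5/\gamma$ and $\log(4nw/\varepsilon)\le(c+3)\log n$. □

### 5.3 Lower Bound for Adaptive Programs

Here we take $\sigma=\frac12$, so that $\lambda=1$ and $\kappa=10\log n$. We use the decomposition of Borodin, Razborov and Smolensky [BRS93] in the following form, which is proved in Appendix A.

**Lemma 5.5.** *Let $f$ be computed by a syntactic read-$K$ program of size $s$ that uses at most $m$ variables, and let $b\ge1$ be an integer. Then $f$ is a sum of at most $(2s+1)^{Km/b}$ products $g_1\cdots g_q$, each satisfying the following.*

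1. *The number of factors is $q\le Km/b+1$.*
2. *Each $g_l$ is computed by a syntactic read-$K$ program of size at most $s+2$, which uses only variables from a set $V_l$ with $|V_l|\le b$.*
3. *Every variable belongs to at most $K$ of the sets $V_l$.*

The next lemma carries out the rounds described in Section 2.2.

**Lemma 5.6.** *For all integers $D,K\ge1$ there is a constant $C=C(D,K)$ with the following property. Let $1\le r\le n$ be an integer. Let $f$ be computed by a syntactic read-$K$ program of size $s$ that uses at most $r^D$ variables. Then $\mathrm{err}_{1/2}(f,t)\le\varepsilon$ whenever*
$$t\ge(2\log n)^C\cdot\big(r\log(ns)+\log(1/\varepsilon)\big).$$

*Proof.* We use induction on $D$, for all $K$ at once. For $D=1$, the function depends on at most $r\le t$ variables and the error is zero.

Assume the lemma for $D$, and let the program use at most $r^{D+1}$ variables. Write $M=r\log(ns)+\log(1/\varepsilon)$. If $r<K$, the number of variables is bounded by a constant and a large enough $C$ gives error zero. So assume $r\ge K$.

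**Splitting into products.** Apply Lemma 5.5 with $m=r^{D+1}$ and $b=\lfloor r^D/K\rfloor\ge r^D/(2K)$. We get at most $(2s+1)^{2K^2r}$ products, each with at most $q=2K^2r+1$ factors. It suffices to bound the error of each product by
$$\varepsilon_K=\varepsilon\,(2s+1)^{-2K^2r}.$$
Put $\Lambda_K=\log(4n/\varepsilon_K)$, and note that $\Lambda_K=O_K(M)$.

For $0\le j\le K$, call a function a *$j$-product* if it is a product of at most $q$ factors $g_l$ with the following properties.

- Each $g_l$ is computed by a syntactic read-$(2^{K-j}K)$ program of size at most $2^{K-j}(s+2)$. This program uses only variables from a set $V_l$ with $|V_l|\le b$.
- Every variable belongs to at most $K$ of the sets $V_l$.
- There is an exceptional set $E$ with $|E|\le(K-j)b$, such that every variable outside $E$ belongs to at most $j$ of the sets $V_l$.

The products given by Lemma 5.5 are $K$-products with $E=\emptyset$.

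**Peeling a product.** We show that for $j\ge1$, every $j$-product has a width-$1$ peeling whose residuals are $(j-1)$-products.

Let $W=\bigcup_lV_l\setminus E$. For $i\in W$, let $l(i)$ be the largest $l$ with $i\in V_l$. Order $W$ by $l(i)$, breaking ties arbitrarily, and set
$$p_i=\prod_{l\le l(i)}g_l,\qquad h_i=\prod_{l>l(i)}g_l.$$
The function $h_i$ ignores $A_i$, so this is a peeling. A residual of the first kind uses only variables of $E$, and hence is a $(j-1)$-product.

A residual of the second kind has the form
$$\prod_{l\le l(i)}\big(g_l(a,\cdot)\,g_l(a',\cdot)\big).$$
Treat each bracket as a single factor with variable set $V_l\setminus A_i$. Its size and number of reads are at most twice those of $g_l$. Take $E\cup V_{l(i)}$ as the new exceptional set, which has at most $(K-j+1)b$ elements.

Consider a variable $i'$ that occurs in one of the new sets and is not exceptional. It lies in $W\setminus A_i$, so $l(i')\ge l(i)$. It does not lie in $V_{l(i)}$, so $l(i')>l(i)$. The factor $g_{l(i')}$ has thus been dropped, and $i'$ belongs to at most $j-1$ of the remaining sets. So the residual is a $(j-1)$-product.

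**Adding up the independence.** For $j=K,\dots,1$, define $\Lambda_{j-1}=\kappa\Lambda_j$ and $\varepsilon_{j-1}=4n2^{-\Lambda_{j-1}}$. Apply Lemma 5.2 with $w=1$, error $\varepsilon_j$ and parameter $\Lambda_j$. By (1), its value of $\eta$ is at least $\varepsilon_{j-1}$. So if all $(j-1)$-products have error at most $\varepsilon_{j-1}$ at independence $t'$, then all $j$-products have error at most $\varepsilon_j$ at independence $t'+6\Lambda_j$.

A $0$-product uses at most $Kb\le r^D$ variables. Running its factors one after the other gives a syntactic read-$K'$ program, with $K'=2^KK^2$, of size at most $s'=2^Kq(s+2)$. Since $r\le n$, we have $\log(ns')=O_K(\log(ns))$. Also $\log(1/\varepsilon_0)\le\kappa^K\Lambda_K$. By the induction hypothesis, $0$-products have error at most $\varepsilon_0$ at independence
$$t_0=(2\log n)^{C(D,K')}\cdot O_K(\kappa^KM).$$
Therefore $K$-products have error at most $\varepsilon_K$ at independence $t_0+6\sum_{j=1}^K\Lambda_j$. This is at most $(2\log n)^CM$ for a large enough $C=C(D+1,K)$. □

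**Theorem 5.7.** *For every $k\ge1$ and $\delta>0$ there is a constant $C$ with the following property. If $f$ is computed by a syntactic read-$k$ program of size $s$, then $\mathrm{err}_{1/2}(f,t)\le\varepsilon$ whenever $t\ge Cn^\delta\log(s/\varepsilon)$.*

*In particular, for $\beta\le\frac14$ and any $t$-wise independent hidden signs, advantage $1/3$ requires size $2^{\Omega_{k,\delta}(t/n^\delta)}$.*

*Proof.* We may assume $\delta\le1$. Apply Lemma 5.6 with $r=\lceil n^{\delta/2}\rceil$ and $D=\lceil2/\delta\rceil$. The remaining factor $n^{\delta/2}$ absorbs the powers of $\log n$. For the last statement, take $\varepsilon=1/4$. □

## 6 Pseudorandom Generators

### 6.1 From Hidden Biases to Generators

A bias vector with entries in $\{-1,0,1\}$ is a random restriction. It fixes the coordinates with $Y_i\ne0$ and leaves the others uniform. As in [AW85, GMR+12, FK18], we repeat such restrictions until no coordinate is left.

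**Lemma 6.1.** *Let $\lambda$ be an integer with $1\le\lambda\le\log n$. Put $\sigma=2^{-\lambda}$ and $R=\lceil2^\lambda\ln(2n/\varepsilon)\rceil$. Let $\mathcal F$ be a class of $\{0,1\}$-valued functions that is closed under restrictions. Suppose that $t$ is an integer with $\mathrm{err}_\sigma(f,t)\le\varepsilon/(2R)$ for all $f\in\mathcal F$. Then there is an explicit generator with seed length $O(Rt\log n)$ that $\varepsilon$-fools $\mathcal F$.*

*Proof.* Sample $n$ field elements by the standard $t$-wise independent construction. Each has at least $\lambda+1$ bits. If the first $\lambda$ bits of the $i$th element are all zero, let its next bit determine $Y_i\in\{-1,1\}$. Otherwise put $Y_i=0$. This is a $(t,\sigma)$-bias vector, and it costs $O(t\log n)$ random bits.

The generator samples independent copies $Y^1,\dots,Y^R$. Its $i$th output is the first nonzero entry among $Y_i^1,\dots,Y_i^R$, or $1$ if there is none.

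For $0\le j\le R$, define a hybrid $H^j$. Its $i$th coordinate is the first nonzero entry among $Y_i^1,\dots,Y_i^j$, or $U_i$ if there is none. Thus $H^0=U$.

Condition on $Y^1,\dots,Y^{j-1}$, and let $f'\in\mathcal F$ be the restriction of $f$ that they define. Then $f(H^{j-1})$ is distributed as $f'(U)$, and $f(H^j)$ is distributed as $f'$ applied to the coins of $Y^j$. So consecutive hybrids differ in expectation by at most $\varepsilon/(2R)$.

Finally, $H^R$ differs from the output of the generator with probability at most $n(1-\sigma)^R\le\varepsilon/2$. □

**Theorem 6.2.** *For $1\le k\le\log n$, there is an explicit generator that $\varepsilon$-fools all oblivious read-$k$ programs of width $w$, with seed length*
$$O\big((20\log n/k)^k\cdot\log(nw/\varepsilon)\cdot\log(n/\varepsilon)\big).$$
*The generator depends only on $n,k,w$ and $\varepsilon$.*

*Proof.* Apply Lemma 6.1 with $\lambda=k$, so that $R=O(2^k\log(n/\varepsilon))$. Since $2^k\le n$, we have $\log(8nwR/\varepsilon)=O(\log(nw/\varepsilon))$. By Theorem 5.3 we may take $t$ with
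$$t\log n=O\big((10\log n/k)^k\log(nw/\varepsilon)\big).$$
Multiplying by $R$ gives the seed length. □

**Theorem 6.3.** *For all constants $k\ge1$ and $\delta>0$, there is an explicit generator that $\varepsilon$-fools all syntactic read-$k$ programs of size $s$, with seed length $O(n^\delta\log^2(s/\varepsilon))$.*

*Proof.* Apply Lemma 6.1 with $\lambda=1$, so that $R=O(\log(n/\varepsilon))$. By Theorem 5.7 with $\delta/2$ in place of $\delta$, we may take $t=O(n^{\delta/2}\log(sR/\varepsilon))$. Then $Rt\log n=O(n^\delta\log^2(s/\varepsilon))$. □

### 6.2 Formulas and Programs of Linear Length

A formula is *read-$k$* if every variable labels at most $k$ leaves. A gate is *symmetric* if its value depends only on the number of true inputs. AND, OR, parity, modular and majority gates are all symmetric. The following simulation is a version of the one used for read-once formulas in [BPW11]. It is proved in Appendix B.

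**Claim 6.4.** *Consider a formula with $L$ leaves in which every gate is symmetric or has fan-in at most $b$, where $b\ge1$. It is computed by an oblivious program of width at most $2L^b$ that makes one read for each leaf.*

**Corollary 6.5.** *For constants $k$ and $b$, there is an explicit generator with seed length $O(\log^{k+2}n)$ and error $1/\mathrm{poly}(n)$ for read-$k$ formulas of any depth whose gates are symmetric or have fan-in at most $b$.*

*Proof.* Such a formula has at most $kn$ leaves. Combine Claim 6.4 with Theorem 6.2. □

Gurjar and Volk [GV17] obtained seed length $O(n/\log\log n)$ for programs of linear length with a known reading sequence, by giving the frequently read variables truly random values. Their reduction now gives more.

**Corollary 6.6.** *For oblivious programs of length $O(n)$ and polynomial width whose reading sequence is known, there is an explicit generator with seed length $O(n/\log n)$ and error $1/\mathrm{poly}(n)$.*

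*Proof.* Let $k=\lfloor c\log n\rfloor$, where the constant $c>0$ is small enough that $(20\log n/k)^k\le\sqrt n$ for large $n$. At most $O(n/\log n)$ variables are read more than $k$ times. Give them independent uniform values. For each choice of these values the remaining program is read-$k$, and Theorem 6.2 fools it with $O(\sqrt n\log^2n)$ further bits. □

## A Proofs from Section 5

*Proof of Lemma 5.5.* For nodes $u$ and $v$, let $\mathrm{vars}(u,v)$ be the set of variables labeling a node other than $v$ on some path from $u$ to $v$. We have $\mathrm{vars}(u,u)=\emptyset$, and the set can only grow as $v$ moves forward along a path.

Given an accepting computation path, let $u_1$ be the source. Having defined $u_l$, let $v_l$ be the last node of the path, from $u_l$ onwards, with $|\mathrm{vars}(u_l,v_l)|<b$. If $v_l$ is the accepting sink, put $q=l$ and stop. Otherwise let $e_l$ be the edge of the path leaving $v_l$, and let $u_{l+1}$ be its head. Call $(e_1,\dots,e_{q-1})$ the *trace* of the path.

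Every variable lies in at most $K$ of the sets
$$\mathrm{vars}(u_1,u_2),\ \dots,\ \mathrm{vars}(u_{q-1},u_q),\ \mathrm{vars}(u_q,v_q).$$
Otherwise, joining the paths that witness these memberships would give a path that reads the variable more than $K$ times. Each of the first $q-1$ sets has at least $b$ elements, so $q-1\le Km/b$. The program has at most $2s$ edges, so there are at most $(2s+1)^{Km/b}$ traces.

Fix a trace that occurs. For $l<q$, let $g_l(x)$ indicate that the computation on $x$ started at $u_l$ reaches $v_l$ and leaves it by $e_l$. Let $V_l$ consist of $\mathrm{vars}(u_l,v_l)$ and the label of $v_l$. Then $|V_l|\le b$ and $V_l\subseteq\mathrm{vars}(u_l,u_{l+1})$. Let $g_q(x)$ indicate that the computation started at $u_q$ accepts, and let $V_q=\mathrm{vars}(u_q,v_q)$. Property 3 follows from the previous paragraph.

To compute $g_l$, keep the nodes on paths from $u_l$ to $v_l$. For $l<q$, send $e_l$ to a new accepting sink. Send every other edge that leaves these nodes to a new rejecting sink. The result is a syntactic read-$K$ program of size at most $s+2$.

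If $x$ is accepted with the given trace, then $g_1(x)\cdots g_q(x)=1$. Conversely, suppose that the product is $1$. Then the computation on $x$ uses $e_1,\dots,e_{q-1}$ and accepts. The inequalities $|\mathrm{vars}(u_l,v_l)|<b\le|\mathrm{vars}(u_l,u_{l+1})|$ for $l<q$, and $|\mathrm{vars}(u_q,v_q)|<b$, depend only on these edges. By monotonicity they force $x$ to have exactly this trace. Every accepted input has one trace, so $f$ is the sum of the products. □

## B Proofs from Section 6

*Proof of Claim 6.4.* We use induction on the formula. A leaf needs width $2$.

Suppose that the children of the root have $L_1\ge L_2\ge\cdots$ leaves, so that $jL_j\le L$ for every $j$. Evaluate the children in this order. While evaluating child $j$, keep a summary of the values of the earlier children.

For a symmetric gate, the summary is the number of true values, which has $j$ possibilities. For a gate of fan-in at most $b$, it is the list of values, which has $2^{j-1}\le j^b$ possibilities. The last transition of each child updates the summary, and that of the last child produces the output. The reading sequence does not depend on the input, and the width is at most
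$$\max_j\;j^b\cdot2L_j^b\le2L^b.\qquad\square$$
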